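# A Short Proof of Ideal Refinement using Primary Keys, with a Corrected Operator

Claude

*Autonomous unpublished manuscript*

**Abstract.** Nijssen and Kok stated that their refinement operator for Datalog clauses with primary keys is finite, proper and complete under weak Object Identity. As printed, this theorem is false: completeness fails on a clause of three atoms. We correct the operator by letting it repair the key violations that a substitution causes, and we give a short, self-contained proof that the corrected operator is ideal for every bias. The language and the quasi-order are unchanged. The original operator is always finite and proper. We show that it is complete exactly when it coincides with the corrected one, and we give a condition on the keys that characterizes this case. Our proof therefore establishes the original theorem for every bias for which it is true.

## 1 INTRODUCTION

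Many algorithms in Inductive Logic Programming search for a clause by specializing a general one in small steps. The permitted steps form a *downward refinement operator* $\rho$. Relative to a language and a generality quasi-order, such an operator is called [9]:

1. *finite*, if each set $\rho(C)$ is finite and computable;
2. *complete*, if every strict specialization of $C$ can be reached from $C$, up to equivalence, in finitely many steps;
3. *proper*, if every clause in $\rho(C)$ is a strict specialization of $C$;
4. *ideal*, if it has all three properties.

For full clausal languages under θ-subsumption there is no ideal operator [7]. Under Object Identity (OI), where distinct terms must remain distinct, there is one [3, 4]. Nijssen and Kok [11] proposed *weak* Object Identity, which keeps only some terms distinct and relies on primary keys to determine the others. Their main theorem states that a natural operator $\rho$ is ideal for every choice of keys and OI positions.

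That statement cannot be proved as it stands. The completeness argument in [11] assumes that a substitution can be carried out one variable at a time without violating a key, and this is sometimes impossible. We prove two results in its place.

- If $\rho$ is allowed to repair a violated key by further substitutions, it is ideal for every bias (Theorem 1).
- The unmodified $\rho$ is ideal if and only if every predicate occurring in the language is *tame*: either some key consists of OI positions only, or every key contains all the non-OI positions. In that case the two operators are equal (Theorem 2).

The proof of Theorem 1 uses no external results. Properness, for both kinds of refinement step, follows from one observation: a clause can only be mapped into itself surjectively. Completeness is a single induction. Unlike the argument in [11], the proof needs no facts about ordinary subsumption, no analysis of how many atoms a substitution moves, and no minimal choice of substitution.

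Several ingredients are known. The plan of substituting first and then adding atoms in order comes from [11], as does the intuition that keys give an identity to the remaining variables. Repairing keys by identifying terms is the *chase* [1, 8], and it is standard that a homomorphism into a database satisfying the keys survives a chase step [5]. Taking a power of an endomorphism is familiar from the theory of graph cores [6]. Cohen [2] recently combined the chase with partly injective homomorphisms to study query equivalence. We know of no other proof or correction of the theorem in [11], although we have not been able to compare with Nijssen's thesis [10].

The second section recalls the setting and presents the counterexample. The third section defines the corrected operator and proves that it is ideal. The fourth section applies this to the original operator, and the fifth gives our conclusions.

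## 2 PREREQUISITES AND PROBLEM DESCRIPTION

We use the setting of [11]. A *term* is a variable or a constant. The head of a clause plays no role, so a clause is identified with its body, a finite set of atoms. Clauses that differ only in the names of their variables are not distinguished. Substitutions act on the right: $\sigma\tau$ means first $\sigma$, then $\tau$.

**Definition** A *bias* consists of a finite set of predicates, a finite set $\mathcal C$ of constants and, for each predicate $p$, a set $OI(p)$ of argument positions and a family $\mathcal K(p)$ of sets of positions, called *keys*. Positions in $OI(p)$ are *OI positions*, and the others are *free*.

For an atom set $S$, we write $terms(S)$ for the set of its terms and $OI(S)$ for the set of those that occur at OI positions. A *clash* is a pair of distinct atoms that have the same predicate and agree on one of its keys.

**Definition** The language $\mathcal L$ of a bias consists of the finite atom sets over its predicates and constants such that:

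- **(L1)** there is no clash;
- **(L2)** no term occurs both at an OI position and at a free position;
- **(L3)** the atoms have a *proper order*: each atom has a key in which every position is an OI position, holds a constant, or holds a term of an earlier atom.

Every substitution preserves (L3): apply it to the ordered list and keep the first copy of each atom.

**Definition** For atom sets $S$ and $T$, we write $\theta:S\to T$ if $S\theta\subseteq T$ and $\theta$ is injective on $OI(S)$. A clause $D$ is a *specialization* of $C$ if there is a $\theta:C\to D$. The two clauses are *equivalent* if $C$ is also a specialization of $D$; otherwise the specialization is *strict*.

In [11] this quasi-order is defined by adding inequalities between distinct terms of $OI(S)$, and likewise for $T$, and then using θ-subsumption. The definitions agree, because $S\theta\subseteq T$ already implies $OI(S)\theta\subseteq OI(T)$. For the same reason, arrows compose.

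**Definition** A *binding* of $S$ is a substitution $\{X/t\}$, where $X$ is a variable of $S$, $t\ne X$, $t\notin OI(S)$, and either

- $t\in\mathcal C$, or
- $t$ is a variable of $S$ and $X\notin OI(S)$.

A binding $\sigma$ reduces the number of variables by one. It identifies only the pair $X,t$, and $t\notin OI(S)$, so $\sigma:S\to S\sigma$.

**Definition** For $C\in\mathcal L$, the set $\rho(C)$ consists of the clauses of $\mathcal L$ of the form $C\sigma$, with $\sigma$ a binding of $C$, or $C\cup\{A\}$, with $A$ an atom not in $C$.

This is the operator of [11], with two tacit conventions made explicit: a step changes the clause, and its result lies in $\mathcal L$. The condition that [11] places on the new atom $A$ follows from (L3) for $C\cup\{A\}$.

To see the problem, take a constant $a$ and a binary predicate $is$ with no OI positions and the single key $\{1\}$. This choice of key is one of those mentioned in Section 3 of [11]. The clauses

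$$
C_1=\{is(a,Y),\ is(Y,Z),\ is(Z,a)\},\qquad C_2=\{is(a,a)\}
$$

belong to $\mathcal L$, and $\{Y/a,Z/a\}$ shows that $C_2$ specializes $C_1$. The specialization is strict, as $is(a,a)\notin C_1$. However, identifying just two of the terms $a,Y,Z$ always creates a clash:

| Identified terms | Clash |
|---|---|
| $Y$ and $a$ | $is(a,a),\ is(a,Z)$ |
| $Z$ and $Y$ | $is(Y,Y),\ is(Y,a)$ |
| $Z$ and $a$ | $is(a,a),\ is(a,Y)$ |

Adding atoms first does not remove these clashes. Every clause reachable from $C_1$ thus contains a cycle on three distinct terms, and $C_2$ is never reached. In Section 4 we give this argument in general and also exclude all clauses equivalent to $C_2$.

## 3 IDEAL REFINEMENT USING THE CHASE

A clash shows which terms have to be identified next. We let the operator use this information.

**Definition** A *repair* of an atom set is a binding of that set which identifies two distinct terms standing at the same position in two clashing atoms. For $C\in\mathcal L$, the set $\rho_c(C)$ consists of the clauses of $\mathcal L$ obtained from $C$ by

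- one binding followed by zero or more repairs, or
- the addition of one new atom.

In the example, the binding $\{Y/a\}$ creates the clash $is(a,a),\ is(a,Z)$. The repair $\{Z/a\}$ then gives $C_2\in\rho_c(C_1)$.

**Theorem 1** *For every bias, $\rho_c$ is finite, proper and complete on $\mathcal L$, and hence ideal. The operator $\rho$ is finite and proper for every bias.*

**Proof** *Finiteness.* An atom set has finitely many bindings, and each removes a variable, so there are finitely many sequences of bindings. Up to the names of new variables, there are finitely many atoms to add. These candidates can be listed, and membership of $\mathcal L$ is decidable. This applies to both operators.

*Properness.* We first show:

$$
\text{if } C\in\mathcal L \text{ and } \theta:C\to C,\text{ then } C\theta=C. \tag{1}
$$

As $\theta$ permutes the finite set $OI(C)$, some power $\theta^k$ with $k\ge1$ fixes all its elements. Go through $C$ in a proper order. If $\theta^k$ fixes the atoms before $A$, then by (L3) it fixes the terms in some key of $A$. Since $A\theta^k\in C$, (L1) gives $A\theta^k=A$. Hence $C=C\theta^k\subseteq C\theta\subseteq C$, which proves (1).

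Now let $C'\in\rho_c(C)$. Bindings and inclusions are arrows, so $C'$ specializes $C$. Suppose that there is also a $\tau:C'\to C$.

- If $C'=C\sigma$, with $\sigma$ a nonempty product of bindings, then (1) applied to $\sigma\tau$ gives $C'\tau=C$. This is impossible, because $C'$ has fewer variables than $C$.
- If $C'=C\cup\{A\}$, then $\tau:C'\to C'$ has an image that omits $A$, contrary to (1).

So $\rho_c$ is proper. Since $\rho(C)\subseteq\rho_c(C)$, so is $\rho$.

*Completeness.* Let $C,D\in\mathcal L$ and $\theta:C\to D$. We show that $D$ is reached from $C$ in zero or more steps. The induction is on $|D\setminus C\theta|$ and, for equal values, on the number of variables of $C$.

*Case 1: $\theta$ is injective on $terms(C)\cup\mathcal C$.* Then $\theta$ only renames the variables of $C$, so we may assume that it is the identity and that $C\subseteq D$. If $C=D$ we are done. Otherwise, let $A$ be the first atom outside $C$ in a proper order of $D$. The set $C\cup\{A\}$ inherits (L1) and (L2) from $D$. It satisfies (L3) with $A$ placed last, because all predecessors of $A$ in $D$ lie in $C$. Thus $C\cup\{A\}\in\rho_c(C)$. It misses fewer atoms of $D$, so the induction hypothesis applies.

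*Case 2: $s\theta=t\theta$ for distinct $s,t\in terms(C)\cup\mathcal C$.* One of the two terms, say $s$, is a variable. If $t$ were in $OI(C)$, then $s\theta\in OI(D)$, and (L2) for $D$ would force $s\in OI(C)$, contradicting injectivity on $OI(C)$. So $t\notin OI(C)$. If $t$ is a variable, then $s\notin OI(C)$ by symmetry. Hence $\sigma=\{s/t\}$ is a binding. From $\sigma\theta=\theta$ and $OI(C\sigma)=OI(C)\sigma$ we get $\theta:C\sigma\to D$, with the same image $C\theta$.

If two atoms of $C\sigma$ clash, then $\theta$ maps them to the same atom, by (L1) for $D$. At a position where they differ, we therefore again find two distinct terms with the same image. The previous paragraph did not use $C\in\mathcal L$, so it applies to these terms and yields a repair. Each repair removes a variable. Repeating this, we reach a set $C'$ without clashes such that $\theta:C'\to D$ and $C'\theta=C\theta$.

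The set $C'$ satisfies (L2) because it maps into $D$, and (L3) because it arises from $C$ by substitution. Thus $C'\in\rho_c(C)$. It has the same image as $C$ and fewer variables, so the induction hypothesis applies. ∎

## 4 APPLICATION TO THE ORIGINAL OPERATOR

It remains to determine when repairs are needed.

**Definition** A predicate is *tame* if one of its keys consists of OI positions only, or if each of its keys contains all its free positions.

In the running example of [11], the edge predicate $e$ has the key $\{1,2,3\}=OI(e)$, and the binary predicate $is$ has the single key $\{1,2\}$. Both are tame. The predicates *atom*, *bond* and *nc* of the experiments in [11] are tame when molecule and atom identifiers are under OI. Under full Object Identity every predicate is tame. The predicate in our counterexample is not.

**Theorem 2** *For every bias, the following are equivalent:*

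*(a) every predicate that occurs in a clause of $\mathcal L$ is tame;*

*(b) $\rho=\rho_c$;*

*(c) $\rho$ is ideal.*

**Proof** *(a) implies (b).* Let $C\sigma\tau\in\rho_c(C)$, where $\sigma$ is the first binding and $\tau$ is the product of the repairs. It suffices to show that $C\sigma$ has no clash, for then no repair took place.

Let $A,B\in C$ be $p$-atoms such that $A\sigma$ and $B\sigma$ agree on a key $K$. By (L1) for $C\sigma\tau$ we have $A\sigma\tau=B\sigma\tau$. Since $\sigma\tau$ is injective on $OI(C)$, the atoms $A$ and $B$ agree on $OI(p)$. If $OI(p)$ contains a key, then $A=B$ by (L1) for $C$. Otherwise $K$ contains all free positions. In both cases $A\sigma=B\sigma$.

*(b) implies (c).* This is Theorem 1.

*(c) implies (a).* Suppose that $p$ occurs in a clause of $\mathcal L$ and is not tame. Then every key of $p$ contains a free position, and some key $K$ omits a free position. We reproduce the cycle of Section 2 with $p$.

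We first choose a clause $S\in\mathcal L$ without $p$-atoms and a term $x$ that is a constant or occurs at a free position in $S$. If $\mathcal C\neq\emptyset$, take $S=\emptyset$ and $x\in\mathcal C$. Otherwise, take a properly ordered clause containing $p$, and let $B$ be its first atom with a free position. By (L2), the terms at free positions of $B$ do not occur in earlier atoms. The key that (L3) provides for $B$ therefore consists of OI positions. So $B$ is not a $p$-atom and $\{B\}\in\mathcal L$. Take $S=\{B\}$, and let $x$ be a term at a free position of $B$.

Let $A_w(s,t)$ be the $p$-atom with $w$ at all OI positions, $s$ at the free positions in $K$, and $t$ at the other free positions. A *triangle* is a set

$$
\{A_w(r,s),\ A_w(s,t),\ A_w(t,r)\}
$$

with $r,s,t$ distinct. Its three atoms differ pairwise at every free position, so they do not clash. With new variables $W,Y,Z$, put

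$$
C=S\cup\{A_W(x,Y),\ A_W(Y,Z),\ A_W(Z,x)\},\qquad D=S\cup\{A_W(x,x)\}.
$$

Both sets satisfy (L1) and (L2), and the displayed orders are proper by means of the key $K$. Moreover, $\{Y/x,Z/x\}:C\to D$.

If a clause contains a triangle, then so does each of its refinements under $\rho$. This is clear when an atom is added. A binding identifies only one pair of terms. If both are among $r,s,t$, we may assume by cyclic symmetry that they are $r$ and $s$. The images of $A_w(r,s)$ and $A_w(s,t)$ then agree on $K$ and differ outside $K$, so the result is not in $\mathcal L$. Any other binding maps the triangle to a triangle. Hence $C$, and every clause reachable from it, has at least three $p$-atoms.

On the other hand, let $E\in\mathcal L$ be equivalent to $D$, with $\alpha:E\to D$ and $\beta:D\to E$. By (1), $E=E\alpha\beta\subseteq D\beta$, so $E$ has at most one $p$-atom. Thus $D$ is a strict specialization of $C$, and no clause equivalent to $D$ is reachable from $C$. The operator $\rho$ is not complete. ∎

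## 5 CONCLUSIONS

The operator of Nijssen and Kok is finite and proper for every bias, but complete only when all predicates occurring in the language are tame. For exactly those biases, the proof above establishes their theorem for the original operator.

Their broader conclusion, that primary keys permit ideal refinement under weak Object Identity, holds for every bias once substitutions are followed by the chase. Both halves of the proof rest on the fact that, within a clause, a key determines its atom. This forces a map from a clause to itself to be surjective, and it supplies the next binding whenever a clash appears on the way to a specialization.
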